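# On the Number of Bags Needed to Learn from Label Proportions under an Unknown Bag Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning from label proportions (LLP), an instance-level predictor is trained from the average labels of bags of instances. We consider bags of size at most $K$, drawn independently from an unknown distribution on subsets of $n$ instances. The only condition on this distribution is that the second-moment matrix of its unit-normalized bag vectors has least eigenvalue at least $1/N$. Earlier guarantees at this generality take order $N$ bags, enough to approximately recover the labels. We show that
$$O\big(N\log^2(2K)\log^2(1/\varepsilon)/\log n\big)$$
bags suffice for excess instance-level squared loss $\varepsilon$. This holds for arbitrary bounded labels and every class of bounded models whose Gaussian complexity is polynomially small in $n$. For $N\ge4n$ and $n^{-1/10}\le\varepsilon\le1/10$, we show that proper learners need $\Omega(N\log^2(1/\varepsilon)/\log n)$ bags, so the bound is optimal for bags of bounded size. The algorithm computes pseudo-labels without looking at the model class.

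## 1 INTRODUCTION

A learner in the *learning from label proportions* (LLP) setting sees *bags* of training instances, each annotated only with its average label, and must predict the labels of single instances. In applications the bags are often formed by a process that the learner neither controls nor knows.

Saket et al. (2022) therefore asked for methods with provable error bounds that are agnostic both to the bag distribution and to the model. They identified three features of real bags: their members are correlated, some instances occur far more often than others, and their sizes vary. Their method solves a semi-definite program (SDP), built from the second moments of the bag distributions, to combine bags into isotropic *generalized bags*. When the SDP is feasible, sufficiently many generalized bags form a well-conditioned matrix, and the bag-level loss tracks the instance-level loss. This leaves open how many bags are really needed when the distribution is unknown and the SDP may be infeasible.

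To pose the question, let $\mathbf Q=\mathbb E[\mathbb 1_B\mathbb 1_B^{\mathsf T}/|B|]$ for a random bag $B\subseteq[n]$, and suppose only that $\mathbf Q\succeq\mathbf I/N$. Necessarily $N\ge n$. This is a quantitative way of saying that the bag averages determine a real label vector, and feasibility of the SDP implies it. With order $N$ bags one can approximately solve for the labels. We show that learning takes asymptotically fewer. Our contributions are as follows.

**Learning with $N/\log n$ Bags:** For bags of size at most $K$ and labels in $[-1,1]$, we compute pseudo-labels from $O(N\log^2(2K)\log^2(1/\varepsilon)/\log n)$ bags. Least-squares training on them has excess loss $O(\varepsilon)$ for any class of $[-1,1]$-valued models with Gaussian complexity $n^{-\Omega(1)}$. The class need not fit the labels. When $N=O(n)$ and $K,\varepsilon$ are fixed, the sampled bags touch only an $O(1/\log n)$ fraction of the instances (Theorem 4.1).

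**A Bound without the Eigenvalue Condition:** For the same labels and classes, and every distribution on bags of size at most a small power of $n$, we bound the error after $m$ bags. Up to a polynomially small term, it is governed by the part of the class lying along eigenvalues of $\mathbf Q$ below about $\log^2(2K)/(m\log n)$ (Theorem 4.2).

**Lower Bounds:** Choosing between two classifiers to within $\varepsilon$ requires $\Omega(N\log^2(1/\varepsilon)/\log n)$ bags when $N\ge4n$ and $n^{-1/10}\le\varepsilon\le1/10$. Thus for fixed $K\ge2$ the dependence on $N$, $n$ and $\varepsilon$ is optimal in this range (Theorem 6.1). If labels are bounded only in mean square, then $\Omega(N)$ bags can be necessary even with $K=3$ (Proposition 6.2). An argument using only singular values and Euclidean norms therefore cannot give our upper bound.

## 2 PREVIOUS WORK

Sharp sample bounds for LLP have mostly been proved for bags of independent examples (Busa-Fekete et al. (2023, 2025); Li et al. (2024); Applebaum et al. (2025)). Chen et al. (2026) extend pseudo-label methods to general grouping structures chosen independently of the data, and show that learning can fail without that independence. Here the bag distribution may depend on both features and labels. Three other lines of work are closer to ours.

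*Solving for the labels.* The randomized Kaczmarz method (Strohmer and Vershynin (2009)) recovers the labels to root mean square error $\varepsilon$ from $O(N\log(1/\varepsilon))$ bags. To our knowledge this is the best earlier bound valid whenever $\mathbf Q\succeq\mathbf I/N$. Accelerated stochastic methods improve on it under an additional bound on leverage scores (Jain et al. (2018)).

*Estimating the unseen.* For bags of size one, $\mathbf Q$ is diagonal and our problem is akin to estimating a support size. There a logarithmic saving was discovered by Valiant and Valiant (2011), with sharp forms due to Orlitsky et al. (2016) and Wu and Yang (2019). These estimators use the number of times each symbol occurs. Our upper bound attains the rate of Wu and Yang when the rarely observed objects are unknown eigenvectors of $\mathbf Q$, for which no such counts are available. Our main lower bound adapts their moment-matching argument.

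*Regression with few samples.* Kong and Valiant (2018) use polynomials of an unknown covariance matrix to estimate unexplained variance from sublinear data. They assume that the design is a linear image of independent coordinates, and their error grows with its largest eigenvalue. We need neither independence within a bag nor a bound on the condition number. For general linear equations with a misspecified model, Mou et al. (2020) show that a multiplicative loss is unavoidable when the dimension is much larger than the sample size.

Our algorithm uses the accelerated method of Nesterov (1983), in the form of Auslender and Teboulle (2006) and Tseng (2008). Iterating inside the solution space of some of the equations appears in Lok and Rebrova (2024), and comparison with an auxiliary sequence is in the spirit of Mania et al. (2017). The new ingredient is a geometrically decaying quartic penalty, whose gain at one step pays for the sampling noise at later steps.

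## 3 BAG VECTORS AND PSEUDO-LABELS

The instances are indexed by $[n]$, $n\ge2$, and their features are known. Their labels form an unknown vector $y\in[-1,1]^n$. A bag $B$ of size at most $K$ has the *bag vector* $Z=\mathbb 1_B/\sqrt{|B|}$, and its average label determines $\langle Z,y\rangle$. The learner receives independent copies of $(Z,\langle Z,y\rangle)$. We write $\mathbf Q=\mathbb E[ZZ^{\mathsf T}]$. The upper bounds use only
$$\|Z\|_2\le1,\qquad\|Z\|_1\le\sqrt K. \tag{1}$$
They thus also cover rescaled generalized bags on at most $K$ instances. Oversized bags can be discarded by setting $Z=0$. Since $\operatorname{tr}\mathbf Q\le1$, the condition $\mathbf Q\succeq\mathbf I/N$ forces $N\ge n$.

A model is identified with its vector of predictions, so a model class is a compact set $\mathcal H\subseteq[-1,1]^n$, fixed before the bags are drawn. Define
$$\|x\|_{\mathcal H}=\frac1n\sup_{h\in\mathcal H}|\langle h,x\rangle|,\qquad G(\mathcal H)=\mathbb E\|g\|_{\mathcal H},$$
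where $g$ is a standard Gaussian vector. Note that $\|x\|_{\mathcal H}\le\|x\|_2/\sqrt n$. The *Gaussian complexity* $G(\mathcal H)$ is $O(\sqrt{d/n})$ for binary classes of VC dimension $d\ge1$.

It suffices to find *pseudo-labels* $\tilde y\in\mathbb R^n$ close to $y$ in this seminorm. They may be far from $y$ in Euclidean norm.

**Lemma 3.1.** *Suppose $\|\tilde y-y\|_{\mathcal H}\le\varepsilon$ and $\hat h$ minimizes $\|h-\tilde y\|_2$ over $\mathcal H$. Then*
$$\tfrac1n\|\hat h-y\|_2^2\le\min_{h\in\mathcal H}\tfrac1n\|h-y\|_2^2+4\varepsilon.$$
*If labels and predictions are $\pm1$, the excess classification error of $\hat h$ is at most $\varepsilon$.*

*Proof.* The difference $\|h-y\|_2^2-\|h-\tilde y\|_2^2$ is $2\langle h,\tilde y-y\rangle$ plus a term independent of $h$. Compare its values at $\hat h$ and at the best model. For $\pm1$ vectors, the classification error is a quarter of the mean squared loss. □

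## 4 LOSS BOUNDS

Fix $\gamma\in(0,1/2]$. In the next two theorems $c,C>0$ depend only on $\gamma$. The algorithms are given neither the bag distribution nor $\mathcal H$.

**Theorem 4.1.** *Let $\varepsilon\in(0,1/2]$, and suppose that (1) holds and $\mathbf Q\succeq\mathbf I/N$. Given $n,K,N,\varepsilon,\gamma$ and*
$$C\,\frac{N\ln^2(2K)\ln^2(1/\varepsilon)}{\ln n}$$
*bags, one can compute $\tilde y$ with the following property. For every $y\in[-1,1]^n$ and every $\mathcal H$ with $G(\mathcal H)\le n^{-\gamma}$, we have $\|\tilde y-y\|_{\mathcal H}\le\varepsilon$ with probability at least $1-\varepsilon$.*

**Theorem 4.2.** *Let $\ln(2K)\le c\ln n$ and $m\ge64\ln n$, and put $M=m\ln n/\ln^2(2K)$. From $2m$ bags of any distribution satisfying (1), one can compute $\tilde y$ with the following property. For every $y\in[-1,1]^n$ and every $\mathcal H$ with $G(\mathcal H)\le n^{-\gamma}$, with probability at least $9/10$,*
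$$\|\tilde y-y\|_{\mathcal H}\le C\sup_{h\in\mathcal H}\sqrt{\tfrac1n\,h^{\mathsf T}(\mathbf I+M\mathbf Q)^{-1}h}+Cn^{-\gamma/4}.$$

For comparison, suppose the SDP of Saket et al. (2022) has value $\mathsf{opt}$ for $k$ distributions on bags of size at most $K$. Its random weights $w$ satisfy $\mathbb E\|w\|_2^2=\mathsf{opt}$. Isotropy and Cauchy–Schwarz then give $\mathbf I\preceq\mathsf{opt}\sum_i\mathbb E[\mathbb 1_{B_i}\mathbb 1_{B_i}^{\mathsf T}]$, so the uniform mixture satisfies our condition with $N=kK\,\mathsf{opt}$. Their sample bound is $O(\mathsf{opt}\,k^2n\log n)$. Even with its factor $n$ replaced by $K$, it is of order $kN\log n$.

Both theorems are proved in Section 5, using the following preparation.

**Interpolating a first sample.** We use the matrix Chernoff bounds.

**Theorem 4.3.** (Section 5.1 of Tropp (2015)) *Let $\mathbf Y$ be a sum of independent positive semi-definite $n\times n$ matrices of norm at most $R$. Let $\mu_-$ and $\mu_+$ be the least and largest eigenvalues of $\mathbb E\mathbf Y$. Then*
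$$\Pr[\lambda_{\min}(\mathbf Y)\le\mu_-/2]\le ne^{-\mu_-/(8R)},\qquad\mathbb E\lambda_{\max}(\mathbf Y)\le(e-1)\mu_++R\ln n.$$

The next lemma says that a vector invisible to $m$ sampled bags has small second and fourth moments on a fresh bag. Its first part is a familiar type of row-sampling bound (cf. Cohen et al. (2015)).

**Lemma 4.4.** *Let $\beta=64(\ln n)/m\le1$. Draw $Z_1,\dots,Z_m$, and let $V$ be the orthogonal complement of their span. With probability at least $1-n^{-2}$, all $v\in V$ satisfy*
$$\mathbb E\langle Z,v\rangle^2\le\beta\|v\|_2^2,\qquad\mathbb E\langle Z,v\rangle^4\le22K^2\beta\|v\|_4^4, \tag{2}$$
*where the expectations are over a fresh $Z$.*

*Proof.* Put $\mathbf R=\mathbf Q+\beta\mathbf I$. The matrices $\mathbf R^{-1/2}(Z_iZ_i^{\mathsf T}+\beta\mathbf I)\mathbf R^{-1/2}$ have mean $\mathbf I$ and norm at most $2/\beta$. By Theorem 4.3, except with probability $ne^{-m\beta/16}=n^{-3}$,
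$$\frac1m\sum_iZ_iZ_i^{\mathsf T}+\beta\mathbf I\succeq\tfrac12(\mathbf Q+\beta\mathbf I).$$
Evaluating both sides at $v\in V$ gives the first inequality.

For the second, call $k\in\mathbb Z^n$ *bad* if $\Pr[|\langle Z,k\rangle|>\sqrt K]>\beta\|k\|_1$ although $|\langle Z_i,k\rangle|\le\sqrt K$ for all $i$. The zero vector is not bad, and at most $(2n)^s$ integer vectors have $\|k\|_1=s$. So a bad vector exists with probability at most $\sum_{s\ge1}(2n)^se^{-m\beta s}\le n^{-3}$. Suppose none exists.

Given $v\in V$ and $\tau>0$, round each coordinate of $v/\tau$ toward zero to obtain $k$. By (1), $|\langle Z,v/\tau-k\rangle|\le\sqrt K$ for every bag. In particular $|\langle Z_i,k\rangle|\le\sqrt K$ for all $i$. Hence
$$\Pr\big[|\langle Z,v\rangle|>2\tau\sqrt K\big]\le\Pr\big[|\langle Z,k\rangle|>\sqrt K\big]\le\beta\sum_u\frac{|v_u|}{\tau}\mathbb 1_{\{|v_u|\ge\tau\}}.$$
Multiplying by $64K^2\tau^3$ and integrating over $\tau>0$ gives $\mathbb E\langle Z,v\rangle^4\le\frac{64}3K^2\beta\|v\|_4^4$. □

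## 5 COMPUTING THE PSEUDO-LABELS

The first $m$ bags determine the affine space $\mathcal A=y+V$ of vectors that reproduce their labels. If $\mathbf Q\succeq\mathbf I/N$, then by (2) the bag loss has condition number at most $\beta N$ on $\mathcal A$. For $m$ of order $N/\log n$ this is of order $\log^2n$, so an accelerated method needs about $\log n$ steps. We give each step a batch of only about $1/\beta$ bags. The sampling noise may then grow exponentially in Euclidean norm, but it remains small in $\|\cdot\|_{\mathcal H}$ if it is spread over many bags.

The difficulty is that the orthogonal projection $\Pi$ onto $V$ can move much of the mass of a bounded vector onto a few coordinates. The quartic penalty controls this. Let $\Gamma=10^{12}K^2$ and $\lambda_t=\Gamma^{-t}$, and define
$$\operatorname{prox}_t(v)=\arg\min_{p\in\mathcal A}\ \tfrac12\|p-v\|_2^2+\tfrac{\lambda_t}4\|p\|_4^4.$$
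We treat these strongly convex programs as solved exactly.

> **Algorithm 1** PSEUDO-LABELS
>
> **Input:** $m\ge64\ln n$, epoch length $J$, number of epochs $L$. Put $T=JL$, $\beta=64(\ln n)/m$ and $b=\lceil1/\beta\rceil$.
>
> Draw $m$ bags and form $\mathcal A$. Set $x_0=z_0=p_0=\operatorname{prox}_0(0)$.
>
> For $t=0,\dots,T-1$, with $\alpha_t=2/((t\bmod J)+2)$:
> 1. Set $w_t=(1-\alpha_t)x_t+\alpha_tz_t$.
> 2. Draw $b$ fresh bags and set $g_t=\frac1b\sum_i\big(\langle Z_i,w_t\rangle-\langle Z_i,y\rangle\big)Z_i$.
> 3. Set $p_{t+1}=\operatorname{prox}_{t+1}\big(z_t-g_t/(\beta\alpha_t)\big)$.
> 4. Set $x_{t+1}=(1-\alpha_t)x_t+\alpha_tp_{t+1}$.
> 5. Set $z_{t+1}=x_{t+1}$ if $J$ divides $t+1$, and $z_{t+1}=p_{t+1}$ otherwise.
>
> **Return** $\tilde y=x_T$.

Note that $1\le\beta b\le2$ and $\alpha_t/\alpha_{t+1}\le3/2$. In Sections 5.1–5.3 we fix a first sample satisfying (2), and take expectations over the later bags. All iterates are bounded random variables. For a random vector $X$ write $\|X\|_{L_4}=(\mathbb E\|X\|_4^4)^{1/4}$.

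### 5.1 Separating the noise

Let $p^3$ denote the coordinatewise cube. Since $z_t\in\mathcal A$, the optimality condition in step 3 reads
$$p_{t+1}=z_t-\frac{\Pi g_t}{\beta\alpha_t}-\lambda_{t+1}\Pi p_{t+1}^3.$$
For the analysis, define *shadow iterates* $\bar w_t,\bar p_t,\bar x_t,\bar z_t\in\mathcal A$. They have the same initial values and follow steps 1, 4 and 5, while step 3 is replaced by
$$\bar p_{t+1}=\bar z_t-\frac{\Pi\mathbf Q(\bar w_t-y)}{\beta\alpha_t}-\lambda_{t+1}\Pi p_{t+1}^3. \tag{3}$$
The last term uses the *actual* iterate, so it cancels when the two recursions are subtracted. Put
$$v_t=\frac{w_t-y}{\alpha_t}\in V,\qquad\zeta_t=\frac1{\beta b}\sum_{i=1}^b\Pi\big(\langle Z_i,v_t\rangle Z_i-\mathbf Qv_t\big),$$
where the sum is over batch $t$.

**Lemma 5.1.** *Each of $p_t-\bar p_t$ and $x_t-\bar x_t$ has the form $\sum_{s<t}\mathbf S_{t,s}\zeta_s$, with non-random matrices of operator norm $\|\mathbf S_{t,s}\|\le6^{t-s}$.*

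*Proof.* Write $\delta$ for an actual iterate minus its shadow. The differences obey steps 1, 4 and 5, and
$$\delta p_{t+1}=\delta z_t-\frac{\Pi\mathbf Q\Pi\,\delta w_t}{\beta\alpha_t}-\zeta_t.$$
This is a linear recursion with non-random coefficients, so it suffices to follow a single input $\zeta_s$. Let $\sigma_t=\max(\|\delta z_t\|_2,\|\delta x_t\|_2/\alpha_t)$. Initially $\delta p_{s+1}=-\zeta_s$ and $\sigma_{s+1}\le\frac32\|\zeta_s\|_2$. For $t>s$, the bound $\|\Pi\mathbf Q\Pi\|\le\beta$ gives
$$\|\delta w_t\|_2\le2\alpha_t\sigma_t,\qquad\|\delta p_{t+1}\|_2\le3\sigma_t,\qquad\|\delta x_{t+1}\|_2\le4\alpha_t\sigma_t.$$
Thus $\sigma_{t+1}\le6\sigma_t$, and the claim follows. □

We also record that
$$\|v_t\|_{L_4}\le3\sum_{r\le t}2^{t-r}\|p_r-y\|_{L_4}. \tag{4}$$
To see this, let $\xi_t=\|x_t-y\|_{L_4}/\alpha_t$ and $\pi_t=\|p_t-y\|_{L_4}$. Then $\xi_0=\pi_0$ and $\xi_{t+1}\le\frac32(\xi_t+\pi_{t+1})$. Moreover $\|v_t\|_{L_4}\le\xi_t+\pi_t$, including at the start of an epoch, where $v_t=x_t-y$. Unrolling gives (4).

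### 5.2 Bounding the noise

**Lemma 5.2.** *There is an absolute constant $C_0$ such that, for every non-random $\mathbf S$ with $\|\mathbf S\|\le1$,*

*(a)* $\|\mathbf S\zeta_t\|_{L_4}\le5\sqrt K\,\|v_t\|_{L_4}$;

*(b)* $\mathbb E\|\mathbf S\zeta_t\|_{\mathcal H}\le C_0\sqrt{K\,G(\mathcal H)\ln n}\;n^{-1/4}\|v_t\|_{L_4}$.

*Proof.* (a) Condition on $v=v_t$. Put $a=\langle Z,v\rangle$ and $U=\mathbf S\Pi Z$. Then $\beta b\,\mathbf S\zeta_t$ is a sum of $b$ independent centered copies of $aU$. Expanding the fourth power of each coordinate gives
$$(\beta b)^4\,\mathbb E\|\mathbf S\zeta_t\|_4^4\le\sum_u\Big(16b\,\mathbb E[a^4U_u^4]+3b^2\big(\mathbb E[a^2U_u^2]\big)^2\Big).$$
We have $\|U\|_2\le1$. Also $U_u=\langle Z,\Pi\mathbf S^{\mathsf T}\mathbb 1_{\{u\}}\rangle$, so $\mathbb EU_u^2\le\beta$ by (2). Cauchy–Schwarz now gives $(\mathbb E[a^2U_u^2])^2\le\beta\,\mathbb E[a^4U_u^2]$. The right side above is therefore at most $(16b+3b^2\beta)\mathbb Ea^4$. By (2) and $\beta b\ge1$,
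$$\mathbb E\|\mathbf S\zeta_t\|_4^4\le19\cdot22K^2\|v\|_4^4\le5^4K^2\|v\|_4^4.$$
Now average over $v$.

(b) Let $\mathbf U$ be the $n\times b$ matrix with columns $\mathbf S\Pi Z_i$, and let $\mathbf a$ have entries $\langle Z_i,v_t\rangle$. Gaussian symmetrization, applied conditionally on $v_t$, gives
$$\mathbb E\|\mathbf S\zeta_t\|_{\mathcal H}\le\sqrt{2\pi}\;\mathbb E\|\mathbf U\operatorname{diag}(\mathbf a)g\|_{\mathcal H},$$
with $g$ an independent standard Gaussian vector in $\mathbb R^b$.

Fix $\tau>0$ and split $\mathbf a=\mathbf a'+\mathbf a''$, where $\mathbf a'$ keeps the entries of magnitude at most $\tau$. Given the bags, $\mathbf U\operatorname{diag}(\mathbf a')g$ has covariance at most $\tau^2\|\mathbf U\|^2\mathbf I$. Adding an independent centered Gaussian vector cannot decrease an expected seminorm, so this part contributes at most $\tau\|\mathbf U\|G(\mathcal H)$. The columns of $\mathbf U$ have norm at most one, so the other part contributes at most
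$$\|\mathbf a''\|_2/\sqrt n\le\|\mathbf a\|_4^2/(\tau\sqrt n).$$
Theorem 4.3 with $R=1$ and $\mu_+\le b\beta\le2$ gives $\mathbb E\|\mathbf U\|^2\le4+\ln n$. By (2), $\mathbb E\|\mathbf a\|_4^2\le7K\|v_t\|_{L_4}^2$. Hence
$$\mathbb E\|\mathbf S\zeta_t\|_{\mathcal H}\le\sqrt{2\pi}\left(\tau\,G(\mathcal H)\sqrt{4+\ln n}+\frac{7K\|v_t\|_{L_4}^2}{\tau\sqrt n}\right).$$
Optimizing over $\tau$ proves (b). □

The penalty enters the progress of the shadow iterates through the terms $\Delta_t$ below. Define
$$\Delta_t=-2\lambda_t\langle p_t^3,\bar p_t-y\rangle,\qquad P_t=\lambda_t\,\mathbb E\|p_t\|_4^4.$$
A single $\Delta_t$ can be large and positive, because the penalty reacts to noise. The next lemma shows that this cost is paid for by earlier steps.

**Lemma 5.3.** *Let $\omega_0=1$ and $1\le\omega_{t+1}\le2\omega_t$. For every $t^*\le T$,*
$$\sum_{t=0}^{t^*}\omega_t\,\mathbb E\Delta_t\le5n-\frac14\sum_{t=0}^{t^*}P_t.$$

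*Proof.* Let $e_t=p_t-\bar p_t$. Young's inequality gives
$$\langle p_t^3,e_t+y\rangle\le\tfrac34\|p_t\|_4^4+\tfrac14\|e_t+y\|_4^4.$$
Since $\|y\|_4^4\le n$, it follows that
$$\Delta_t\le\lambda_t\big(-\tfrac12\|p_t\|_4^4+4\|e_t\|_4^4+4n\big). \tag{5}$$
By Lemma 5.1, Lemma 5.2(a) and (4),
$$\|e_t\|_{L_4}\le15\sqrt K\sum_{r\le s<t}6^{t-s}2^{s-r}\pi_r\le23\sqrt K\sum_{r<t}6^{t-r}\pi_r.$$
Take fourth powers, using Jensen's inequality with weights $2^{-(t-r)}$ and the bound $\pi_r^4\le8(\mathbb E\|p_r\|_4^4+n)$. As $32\cdot23^4\cdot12^4/2<10^{11}$, we get
$$4\,\mathbb E\|e_t\|_4^4\le\sum_{r<t}(\Gamma/10)^{t-r}\big(\mathbb E\|p_r\|_4^4+n\big).$$
Substituting in (5) yields
$$\mathbb E\Delta_t\le-\tfrac12P_t+4\lambda_tn+\sum_{r<t}10^{-(t-r)}(P_r+\lambda_rn).$$
Multiply by $\omega_t$ and sum. Because $\sum_{t>r}\omega_t10^{-(t-r)}\le\omega_r/4$, the total is at most
$$\sum_{r\le t^*}\omega_r\big(-\tfrac14P_r+\tfrac{17}4\lambda_rn\big).$$
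Finally, $\omega_r\ge1$ and $\frac{17}4\sum_r\omega_r\lambda_r\le\frac{17}4\sum_r(2/\Gamma)^r\le5$. □

### 5.3 Convergence of the shadow iterates

Let $F(x)=(x-y)^{\mathsf T}\mathbf Q(x-y)$ be the expected bag loss.

**Lemma 5.4.** *(a) If $\mathbf Q\succeq\mathbf I/N$ and $(J+1)^2\ge8\beta N$, then $\mathbb E\|\bar x_T-y\|_2^2\le6n\,2^{-L}$.*

*(b) If $L=1$, then for any $\mathbf Q$,*
$$\mathbb E\Big[\|\bar x_T-y\|_2^2+\frac{(J+1)^2}{4\beta}F(\bar x_T)\Big]\le12n.$$

*In both cases, for an absolute constant $C_1$,*
$$\mathbb E\|x_T-\bar x_T\|_{\mathcal H}\le C_1\Gamma^{T/2}\sqrt{G(\mathcal H)\ln n}. \tag{6}$$

*Proof.* Fix $t$, and write $\alpha=\alpha_t$ and $q=\mathbf Q(\bar w_t-y)$. The vector $\bar x_{t+1}-\bar w_t=\alpha(\bar p_{t+1}-\bar z_t)$ lies in $V$. By (2), convexity and $F(y)=0$,
$$\begin{aligned}F(\bar x_{t+1})&\le F(\bar w_t)+2\langle q,\bar x_{t+1}-\bar w_t\rangle+\beta\alpha^2\|\bar p_{t+1}-\bar z_t\|_2^2\\&\le(1-\alpha)F(\bar x_t)+2\alpha\langle q,\bar p_{t+1}-y\rangle+\beta\alpha^2\|\bar p_{t+1}-\bar z_t\|_2^2.\end{aligned}$$
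Since $\bar p_{t+1}-y\in V$, equation (3) gives
$$\frac{2\langle q,\bar p_{t+1}-y\rangle}{\beta\alpha}=\|\bar z_t-y\|_2^2-\|\bar p_{t+1}-y\|_2^2-\|\bar p_{t+1}-\bar z_t\|_2^2+\Delta_{t+1}.$$
Combining the two,
$$\frac{F(\bar x_{t+1})}{\beta\alpha^2}+\|\bar p_{t+1}-y\|_2^2\le\frac{(1-\alpha)F(\bar x_t)}{\beta\alpha^2}+\|\bar z_t-y\|_2^2+\Delta_{t+1}.$$
An epoch starts with $\alpha_t=1$ and $\bar z_t=\bar x_t$. Within an epoch, $(1-\alpha_t)/\alpha_t^2\le1/\alpha_{t-1}^2$. So for $0\le k<L$ and $1\le j\le J$ the inequalities telescope to
$$\frac{(j+1)^2}{4\beta}F(\bar x_{kJ+j})+\|\bar p_{kJ+j}-y\|_2^2\le\|\bar x_{kJ}-y\|_2^2+\sum_{t=kJ+1}^{kJ+j}\Delta_t. \tag{7}$$
The optimality condition for $p_0$ gives $2\langle p_0,p_0-y\rangle=\Delta_0$, and hence
$$\|\bar x_0-y\|_2^2\le n+\Delta_0. \tag{8}$$

For (a), let $R_k=\mathbb E\|\bar x_{kJ}-y\|_2^2$. Taking $j=J$ in (7) gives
$$2R_{k+1}\le R_k+\sum_{kJ<t\le(k+1)J}\mathbb E\Delta_t.$$
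Multiply by $2^k$ and sum over $k$. Use (8), and Lemma 5.3 with $\omega_t=2^k$ for $kJ<t\le(k+1)J$. The result is $2^LR_L+\frac14\sum_tP_t\le6n$.

For (b), use (7), (8) and Lemma 5.3 with unit weights. For each $1\le j\le J$,
$$\frac{(j+1)^2}{4\beta}\mathbb EF(\bar x_j)+\mathbb E\|\bar p_j-y\|_2^2+\frac14\sum_{t\le j}P_t\le6n.$$
The point $\bar x_T$ is a convex combination of $\bar p_1,\dots,\bar p_J$ with non-random weights, so $\mathbb E\|\bar x_T-y\|_2^2\le6n$. This proves (b).

In both cases $P_t\le24n$ for all $t$, so $\|p_t-y\|_{L_4}\le4n^{1/4}\Gamma^{t/4}$. By (4), $\|v_t\|_{L_4}\le24n^{1/4}\Gamma^{t/4}$. Lemmas 5.1 and 5.2(b) now give
$$\mathbb E\|x_T-\bar x_T\|_{\mathcal H}\le24C_0\sqrt{K\,G(\mathcal H)\ln n}\sum_{s<T}6^{T-s}\Gamma^{s/4}.$$
The sum and $\sqrt K$ are each at most $\Gamma^{T/4}$, which proves (6). □

### 5.4 Bounding the sample size

Put $T_0=\gamma\ln n/(4\ln\Gamma)$. If $T\le T_0$, Algorithm 1 uses $m+Tb\le2m$ bags. If also $G(\mathcal H)\le n^{-\gamma}$, the right side of (6) is at most $C_\gamma n^{-\gamma/4}$, where $C_\gamma$ depends only on $\gamma$.

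*Proof of Theorem 4.1.* Suppose first that $\ln(2K)\ln(1/\varepsilon)\le c\ln n$. Let $L=\lceil\log_2(96/\varepsilon^4)\rceil$. For small enough $c=c(\gamma)$, our supposition implies
$$L\le T_0,\qquad C_\gamma n^{-\gamma/4}\le\varepsilon^2/4,\qquad n^{-2}\le\varepsilon/2.$$
Run Algorithm 1 with
$$J=\lfloor T_0/L\rfloor,\qquad m=\big\lceil512NL^2(\ln n)/T_0^2\big\rceil.$$
This $m$ has the claimed order, and $m\ge64\ln n$ because $N\ge n\ge T_0^2$. Moreover $8\beta N\le(T_0/L)^2\le(J+1)^2$. Given (2), Lemma 5.4(a) and (6) yield
$$\mathbb E\|\tilde y-y\|_{\mathcal H}\le\sqrt{6\cdot2^{-L}}+\varepsilon^2/4\le\varepsilon^2/2.$$
By Markov's inequality and Lemma 4.4, the failure probability is at most $\varepsilon/2+n^{-2}\le\varepsilon$.

If instead $\ln(2K)\ln(1/\varepsilon)>c\ln n$, the stated budget allows $\lceil4N\ln(1/\varepsilon)\rceil$ Kaczmarz steps $x\leftarrow x-\langle Z,x-y\rangle Z$, starting from $x=0$. Each step lowers $\|x-y\|_2^2$ by at least $\langle Z,x-y\rangle^2$, and so multiplies its expectation by at most $1-1/N$. At the end $\mathbb E\|x-y\|_{\mathcal H}\le\varepsilon^2$, and Markov's inequality applies again. □

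*Proof of Theorem 4.2.* Take $L=1$ and $J=\lfloor T_0\rfloor$, which is positive for small $c$. Then $(J+1)^2/(4\beta)\ge c'M$ for some $c'=c'(\gamma)\in(0,1]$. Given (2), Lemma 5.4(b) shows that
$$\mathbb E\big[(\bar x_T-y)^{\mathsf T}(\mathbf I+M\mathbf Q)(\bar x_T-y)\big]\le12n/c'.$$
By Cauchy–Schwarz,
$$\mathbb E\|\bar x_T-y\|_{\mathcal H}\le\sqrt{12/c'}\,\sup_{h\in\mathcal H}\sqrt{\tfrac1n\,h^{\mathsf T}(\mathbf I+M\mathbf Q)^{-1}h}.$$
Add (6), and apply Markov's inequality and Lemma 4.4. □

## 6 LOWER BOUNDS

### 6.1 Binary labels

**Theorem 6.1.** *There are absolute constants $c,n_0>0$ with the following property. Let $n\ge n_0$, let $K\le\sqrt n$ be even with $2K\mid n$, and let $N\ge4n$ and $n^{-1/10}\le\varepsilon\le1/10$. Then there is $h\in\{\pm1\}^n$ for which the following task requires at least*
$$c\,N\ln^2(1/\varepsilon)/\ln n$$
*bags: for every $y\in\{\pm1\}^n$ and every distribution on bags of size exactly $K$ with $\mathbf Q\succeq\mathbf I/N$, output with probability at least $2/3$ a member of $\{h,-h\}$ whose classification error is within $\varepsilon$ of the better one.*

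The class $\{h,-h\}$ has Gaussian complexity at most $n^{-1/2}$. So for fixed $K$ this matches Theorem 4.1 and Lemma 3.1.

*Proof.* Let $\ell=\lceil2\log_2n\rceil$, $\theta=\ln(1/(4\varepsilon))/\ell\le1$ and $X=\coth^2(\theta/2)\le9/\theta^2$. The best uniform approximation of $1/r$ on $[1,X]$ by polynomials of degree less than $\ell$ has error
$$\frac12\Big(1+\frac1{\sqrt X}\Big)^2\Big(\frac{\sqrt X-1}{\sqrt X+1}\Big)^{\ell}$$
(Section 2.11.1 of Timan (1963); see also Wu and Yang (2019)). This is at least $e^{-\ell\theta}/2=2\varepsilon$. By duality, some signed measure $\nu$ on $[1,X]$ with $|\nu|([1,X])=1$ annihilates these polynomials and has $\int r^{-1}d\nu\ge2\varepsilon$.

Define a random pair $(r,\tau)$ as follows. Draw $r$ from the subprobability measure $r^{-1}d|\nu|$, and let $\tau$ be the sign of $\nu$ at $r$. With the remaining probability, take $r=1$ and a uniform sign $\tau$. Then
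$$\mathbb Er\le2,\qquad\mathbb E\tau\ge2\varepsilon,\qquad\mathbb E[\tau r^j]=0\quad(1\le j\le\ell). \tag{9}$$

*The instance.* Split $[n]$ into $n'=n/(2K)$ groups, each with two halves of size $K$. Let $h$ be $+1$ on the first half of each group and $-1$ on the second. Draw independent pairs $(r_i,\tau_i)$ for the groups, and a uniform sign $\sigma$. On group $i$ set $y=\sigma\tau_ih$.

Bags are drawn in proportion to the following weights. Each half of group $i$ is a bag of weight $r_i$. A further weight $NK/n\ge4K$ is spread uniformly over the *balanced* bags of the group, which take $K/2$ instances from each half. The total weight is $W=N/2+2\sum_ir_i$.

Write a vector on one group as $v'+v''$, where $v'$ is constant on each half and $v''$ sums to zero on each half. The two halves contribute at least $\|v'\|_2^2$ to the quadratic form of $W\mathbf Q$. The sum of the vector over a random balanced bag has variance $\frac K{4(K-1)}\|v''\|_2^2$, so balanced bags contribute at least $\|v''\|_2^2$. Hence $\mathbf Q\succeq\mathbf I/W$.

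We have $n'\ge\sqrt n/2$ and $X=O(\ln^2n)$. By (9) and Chebyshev's inequality, with probability $1-o(1)$ both $\sum_ir_i\le4n'$ and $\sum_i\tau_i>\varepsilon n'$. In that case $W\le N$, and $\sigma h$ beats $-\sigma h$ by more than $\varepsilon$. A successful learner thus identifies $\sigma$ with probability at least $2/3-o(1)$.

*Indistinguishability.* Let $m=\lfloor N\ell/(32eX)\rfloor$, which is at least $cN\ln^2(1/\varepsilon)/\ln n$. Observe each bag an independent Poisson number of times, with mean $4m/N$ times its weight. The total has mean at least $2m$, so with probability $1-o(1)$ this experiment supplies $m$ independent bags.

The balanced bags have label sum zero, and their counts are independent of everything else. The halves of group $i$ occur a Poisson number of times with mean $\kappa r_i$, where $\kappa=8m/N$. They reveal $\sigma\tau_i$ if this number is positive. For one group, the total variation distance between the cases $\sigma=\pm1$ is therefore
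$$\sum_{k\ge1}\Big|\mathbb E\Big[\tau e^{-\kappa r}\frac{(\kappa r)^k}{k!}\Big]\Big|\le\sum_{j>\ell}\frac{(2\kappa X)^j}{j!}\le2^{-\ell}.$$
Here we expanded the exponential, and used (9) and $4e\kappa X\le\ell$. The groups are independent given $\sigma$, so the distance for the whole experiment is at most $1/n$. No learner with $m$ bags can then identify $\sigma$ with probability above $1/2+o(1)$. □

In this construction, the membership probabilities of any two instances differ by a factor of at most $1+X/(2K)$. For $K\ge\ln^2n$, the lower bound thus holds even when all instances occur about equally often.

### 6.2 The role of bounded labels

The proof of Theorem 4.1 used $\|y\|_4^4\le n$ in (5). A bound on $\|y\|_2$ would not suffice.

**Proposition 6.2.** *For every $n\ge16$ and all sufficiently large $N$, there are a distribution on bags of size at most three with $\mathbf Q\succeq\mathbf I/N$, a classifier $h\in\{\pm1\}^n$, and a vector $y$ with $\|y\|_2^2\le n$ such that the following holds. For one of the label vectors $\pm y$, any given method using at most $N/200$ bags has error at least $1/2$ in $\|\cdot\|_{\{h\}}$ with probability at least $1/3$.*

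*Proof.* Let $k=\lfloor\log_4n\rfloor$. Take the bags $\{i,i+1\}$ for $i<n-2k$. Name the last $2k$ instances $a_j,b_j$ for $1\le j\le k$, and put $a_0=1$, $b_0=3$. Add the bags $\{a_{j-1},b_{j-1},a_j\}$ and $\{a_{j-1},b_{j-1},b_j\}$.

The vectors summing to zero on all these bags are the multiples of one vector $v$. It alternates between $+1$ and $-1$ on the path, and equals $(-2)^j$ at $a_j$ and $b_j$. Thus $\|v\|_2^2\le4n$ and $v_{a_k}^2\ge n/4$.

Draw the singleton $\{a_k\}$ with probability $64/N$, and otherwise draw uniformly from the bags above. First-order perturbation of a simple eigenvalue gives
$$N\lambda_{\min}(\mathbf Q)\to64\,v_{a_k}^2/\|v\|_2^2\ge4\qquad(N\to\infty).$$
Set $y=v/2$ and $h=\operatorname{sign}(v)$, so that $\|y\|_{\{h\}}\ge1/2$. With probability at least $2/3$ the singleton is never drawn. Then $y$ and $-y$ produce the same data, and the output has error at least $1/2$ for one of them. □

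## 7 CONCLUSION

For bags of bounded size from an unknown distribution with $\mathbf Q\succeq\mathbf I/N$, proper agnostic learning from label proportions takes $\Theta(N\log^2(1/\varepsilon)/\log n)$ bags, for the classes and parameter range of Theorems 4.1 and 6.1. The upper bound needs no isotropic combination of bags and no estimate of their second-moment matrix.

The bounds differ by a factor $\log^2(2K)$ when the bag size grows, and we do not know whether any dependence on $K$ is necessary. The analysis assumes exact bag averages, and its constants are far too large for practical use. Noisy aggregates and a practical version of the algorithm are natural next questions.
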